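\documentclass[a4paper,envcountsame]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gr}{gr}

\title{Geometric Nontermination Arguments\\ of Optimal Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A geometric nontermination argument describes an infinite execution of a loop
by finitely many geometric series.
Leike and Heizmann proved that arguments of size at most $n$ are complete for
deterministic linear loops with $n$ variables and nonnegative eigenvalues,
and recent work yields certificates of this kind without either restriction.
We prove that they are also complete in a quantitative sense.
Consider a nonterminating, possibly nondeterministic loop without stem,
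given by a conjunction of nonstrict linear inequalities over $n$ real variables.
It has an argument of size at most $n$ whose execution $u$ is slowest:
$|u_t| = O(1+|x_t|)$ for \emph{every} infinite execution $x$.
Furthermore, every infinite execution $x$ can be replaced by an argument of
size at most $n$ that inherits all of its bounds $f(x_t)=o(t^d\rho^t)$ and
$f(x_t)=O(t^d\rho^t)$ with $f$ affine, $d\in\mathbb{N}$, and $\rho\geq1$.
Both results extend to strict inequalities if the arguments are written in
homogeneous coordinates.
For rational coefficients the least growth is computable,
in polynomial time when $n$ is fixed.
\end{abstract}


\section{Introduction}
\label{sec:introduction}

A nontermination argument certifies that a program can run forever.
The \emph{geometric nontermination arguments (GNTAs)} of Leike and
Heizmann~\cite{LH16} do this by exhibiting one infinite execution in closed form.
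Their completeness theorem provides a GNTA of size at most $n$ for each
nonterminating deterministic linear loop with $n$ variables whose update matrix
has nonnegative real spectrum.
Karimov, Ouaknine, and Worrell~\cite{KOW26} recently removed both the
determinism and the spectral condition.
For nonstrict inequalities they obtain an exponential-polynomial execution and
a recurrent translated cone with at most $n$ generators.
The mere existence of such a certificate is therefore understood.

In this paper we ask how good the certified execution can be.
A nondeterministic loop has many infinite executions, most of them without a
closed form.
If a GNTA reports that some variable grows exponentially, this could be forced
by the loop, or it could be an artifact of the certificate format.
We show that the format never forces additional growth,
even if the size is limited to $n$.
Throughout, loops are conjunctive, have real variables, and have no stem.

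\begin{figure}[t]
\[
\begin{array}{c@{\qquad\qquad}c@{\qquad\qquad}c}
\begin{array}{l} a\geq1,\ b\geq0\\ 2a\leq a'\leq 3a\\ b'=2b+a\end{array} &
\begin{array}{l} a\geq1,\ b\geq0\\ a'\leq 2a\\ b'=2b+a\end{array} &
\begin{array}{l} a>0\\ a'=a/2\end{array}\\[7mm]
\text{(a)}&\text{(b)}&\text{(c)}
\end{array}
\]
\caption{Three nonterminating loops. Primed variables refer to the next state.}
\label{fig:intro}
\end{figure}

The loops in Fig.~\ref{fig:intro} illustrate three difficulties.
Loop (a) has the execution $\lambda^t\,(1,\frac1{\lambda-2})$ for each
$\lambda\in(2,3]$.
Each of these is a GNTA of size one, and none of them is slowest.
The least growth is attained by $(2^t,\,t2^{t-1})$, which has a different shape.
So it is not evident that a slowest execution always exists.

Loop (b) has an execution with $a_t=2^t/(t+1)$ and $b_t=\Theta(2^t\log t)$.
It satisfies $a_t=o(2^t)$ and $b_t=o(t2^t)$.
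A GNTA with the same two properties has to let $a$ grow exponentially more
slowly than the given execution does. Here $(1,\,2^t-1)$ works.
In general all variables must be rounded down at once,
without violating the constraints that couple them.

Loop (c) has a strict guard, which holds with a margin that tends to zero.
The conditions that define a GNTA cannot express this
(Example~\ref{ex:strict}).
We handle such loops by writing GNTAs in homogeneous coordinates,
and call the result a \emph{chain} (Sect.~\ref{sec:gnta}).

Our main result is Theorem~\ref{thm:main} in Sect.~\ref{sec:completeness}.
For every nonterminating loop with nonstrict inequalities it provides a GNTA of
size at most $n$ whose execution $u$ satisfies $|u_t|=O(1+|x_t|)$ for every
infinite execution $x$.
Thus no execution is asymptotically smaller, not even along a sparse sequence
of times.
The theorem also replaces any given execution by a GNTA of size at most $n$ that
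keeps all its upper bounds $o(t^d\rho^t)$ and $O(t^d\rho^t)$, $\rho\geq1$,
on all affine functions of the state.
With strict inequalities the same holds for chains of length at most $n+1$.
In Sect.~\ref{sec:computing} we deduce that the least growth of a loop with
rational coefficients can be computed.
Our proof builds on the elimination of inequalities by growth rate due to
Wang and Tan~\cite{WT26}; Sect.~\ref{sec:related-work} gives a detailed comparison.


\section{Preliminaries}
\label{sec:preliminaries}

Sequences are indexed by $t\in\mathbb{N}=\{0,1,\ldots\}$,
the shift operator is $(Sx)_t=x_{t+1}$, and $|\cdot|$ is any norm.
Asymptotic notation for sequences refers to absolute values as $t\to\infty$.
In particular, $\Omega$ is a lower bound for \emph{all} large $t$.

\subsection{Linear Loop Programs}

\begin{definition}[Linear Loop Program]
A \emph{linear loop program} $L$ with $n$ variables is a finite system
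$Gx+G'x'\geq h$ with real coefficients in the unknowns $x,x'\in\R^n$,
in which some inequalities may be declared strict.
It is \emph{closed} iff none is strict.
An \emph{infinite execution} is a sequence $x$ in $\R^n$ such that every pair
$(x_t,x_{t+1})$ satisfies the system,
and $L$ is \emph{nonterminating} iff it has one.
\end{definition}

The closed programs are the linear loop programs of~\cite{LH16}.

\subsection{Regular Sequences and Slacks}
\label{ssec:slacks}

As in~\cite{KOW26}, a sequence is \emph{regular} iff it is a finite sum
$\sum_\lambda\lambda^tp_\lambda(t)$ with distinct $\lambda>0$ and nonzero
(vector) polynomials $p_\lambda$. The numbers $\lambda$ are its \emph{bases}.
Equivalently, the sequence is annihilated by a product of operators $S-\lambda$
with $\lambda>0$. The least number of factors is its \emph{order}.
A regular scalar sequence is either identically zero or asymptotic to
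$ct^d\lambda^t$ with $c\neq0$.
The \emph{growth rate} of an arbitrary scalar sequence is
$\gr(s):=\limsup_t|s(t)|^{1/t}\in[0,\infty]$.

A \emph{gauge} is a sequence $\gamma(t)=t^d\rho^t$ with $\rho\geq1$ and
$d\in\mathbb{N}$. Gauges are totally ordered by growth.
For sequences $u,x$ in the same space we write $u\preceq x$ iff
\[
f(x_t)=o(\gamma)\ \Longrightarrow\ f(u_t)=o(\gamma)
\quad\text{for all linear forms $f$ and gauges $\gamma$.}
\]
This relation is transitive and unaffected by shifting or positively scaling
either sequence.
If $u$ is regular, then $u\preceq x$ gives the same implication for $O(\gamma)$,
because a regular sequence that is $o(t\gamma)$ is $O(\gamma)$.

A \emph{system} is a finite set $I$ of \emph{rows}, where row $i$ is a pair
$(A_i,B_i)$ of linear forms on $\R^N$.
We put $H_i(\lambda):=A_i+\lambda B_i$.
The \emph{slack} of a sequence $x$ in row $i$ is
\[
s^x_i(t):=A_ix_t+B_ix_{t+1},
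\]
and we write $s_i$ for $s_i^x$ when the sequence is clear.
We call $x$ an \emph{$I$-solution} iff $s_i(t)\geq0$ for all $i\in I$ and all
large $t$.
Its \emph{support} $\supp x$ is the set of rows whose slack is not eventually zero.

The \emph{system of $L$} lives on $\R^{n+1}$, with last coordinate $z$.
Its rows are
\[
Gx+G'x'-hz\geq0,\qquad z'-z\geq0,\qquad z-z'\geq0,\qquad z\geq0 .
\]
Its \emph{strict rows} are the row $z\geq0$ and the rows that are strict in $L$.
An infinite execution $x$ of $L$ gives the solution $\hat x_t:=(x_t,1)$,
whose support contains all strict rows.
A sequence is \emph{admissible} iff it is a regular solution of this system
whose support contains all strict rows.
Its $z$-coordinate is then a positive constant,
and its slacks in the strict rows are eventually positive.

We sometimes need to control linear forms $f_l$ that are not slacks.
To \emph{watch} $f_l$ means to add a variable $g_l$ and the two rows
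$g_l+f_l\geq0$ and $g_l-f_l\geq0$.
A solution extends to the larger system by $g_l:=|f_l|$.
A regular solution has the regular extension $g_l:=\pm f_l$,
with the eventual sign of $f_l$.
In both cases the two new slacks are at most $2|f_l|$ in absolute value.
Conversely, along any sequence $f_l$ is half the difference of these two slacks.

\subsection{Linear Programming with a Parameter}

We order the field $\F:=\R(\eps)$ of rational functions by their sign at small
$\eps>0$.
Farkas' lemma and the duality theorem of linear programming hold over every
ordered field; their use over $\F$ goes back to Jeroslow~\cite{Jeroslow73}.

\begin{lemma}[Tucker~\cite{Tucker56}]\label{lem:tucker}
Let $(H_i)_{i\in I}$ be finitely many linear forms over an ordered field and let
$R\subseteq I$.
There are a vector $y$ and scalars $w_i$ such that $\sum_iw_iH_i=0$,
$H_iy=0$ for $i\in R$, and for each $i\notin R$ one of $H_iy$ and $w_i$ is
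positive and the other is zero.
\end{lemma}

Over $\F$ we clear denominators, so that $y$ and $w$ are polynomials in $\eps$.
The next lemma turns a dependency $w$ into information about arbitrary
sequences; compare~\cite[Sect.~3.2]{WT26}.

\begin{lemma}[Dependencies]\label{lem:dep}
Let $w_i(\lambda)$ be polynomials of degree at most $D$ with
$\sum_iw_i(\lambda)H_i(\lambda)=0$.
For a sequence $x$ put $\psi_t(\lambda):=\sum_iw_i(\lambda)B_ix_t$. Then
\begin{equation}\label{eq:telescope}
\sum_iw_i(\lambda)s_i(t)=\psi_{t+1}(\lambda)-\lambda\psi_t(\lambda).
\end{equation}
Each coefficient of $\psi_t$ is a fixed linear combination of the numbers
$s_i(t+l)$ with $w_i\neq0$ and $0\leq l\leq D$.
If the real number $\lambda>0$ exceeds $\gr(s_i)$ whenever $w_i\neq0$, then
\begin{equation}\label{eq:abel}
\sum_{i:\,w_i\neq0}w_i(\lambda)\sum_{t\geq0}s_i(t)\lambda^{-t-1}=-\psi_0(\lambda).
\end{equation}
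\end{lemma}
\begin{proof}
Equation \eqref{eq:telescope} holds since $\sum_iw_iA_i=-\lambda\sum_iw_iB_i$.
Comparing the coefficients of $\lambda^{k+1}$ gives
$\psi_{t,k}=\psi_{t+1,k+1}-\sum_iw_{i,k+1}s_i(t)$.
As $\psi_{t,k}=0$ for $k>D$, we get
$\psi_{t,k}=-\sum_{l\geq0}\sum_iw_{i,k+1+l}\,s_i(t+l)$.
Under the last hypothesis this shows $\lambda^{-T}\psi_T(\lambda)\to0$.
Multiplying \eqref{eq:telescope} by $\lambda^{-t-1}$ and summing yields
\eqref{eq:abel}.
\qed
\end{proof}

In the other direction, vectors over $\F$ give regular
sequences~\cite[Sect.~3.1]{WT26}.
Let $r>0$ and let $X\in\F^N$ have the principal part $\sum_{j\geq0}c_j\eps^{-j-1}$
at $0$. Define
\[
[X]_r(t):=\operatorname*{Res}_{\eps=0}\ (r+\eps)^tX(\eps)
=\sum_jc_j\binom tj r^{t-j}.
\]
The residue formula shows that the slack of $[X]_r$ in row $i$ is
$[H_i(r+\eps)X]_r$.
This slack is zero if $H_i(r+\eps)X$ has no pole at $0$.
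If $H_i(r+\eps)X$ is positive and has a pole of order $e+1$,
the slack is asymptotic to $ct^er^t$ with $c>0$.


\section{Geometric Nontermination Arguments}
\label{sec:gnta}

We recall the definition from~\cite{LH16}, omitting the part that concerns the stem.

\begin{definition}[Geometric Nontermination Argument]\label{def:gnta}
A \emph{GNTA of size $k$} for a closed linear loop program consists of a state
$x$, directions $y_j$, and numbers $\lambda_j,\mu_j$ such that,
with $y_0:=0$ and $\mu_0:=0$,
\begin{description}
\item[(domain)] $x,y_1,\ldots,y_k\in\R^n$ and
  $\lambda_1,\ldots,\lambda_k,\mu_1,\ldots,\mu_{k-1}\geq0$,
\item[(point)] $Gx+G'(x+\sum_jy_j)\geq h$,
\item[(ray)] $Gy_j+G'(\lambda_jy_j+\mu_{j-1}y_{j-1})\geq0$ for $1\leq j\leq k$.
\end{description}
Its \emph{execution} is $u_t=x+\sum_{l<t}YU^l\mathbf{1}$.
Here $Y$ has the columns $y_j$, the bidiagonal matrix $U$ has diagonal
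$(\lambda_j)$ and superdiagonal $(\mu_j)$, and $\mathbf 1$ is the all-ones vector.
\end{definition}

This sequence is an infinite execution by~\cite[Prop.~6]{LH16}.

\begin{example}[Strict Inequalities]\label{ex:strict}
The loop in Fig.~\ref{fig:intro}(c) is taken from~\cite[Ex.~10]{LH16}.
For this loop, (ray) forces $y_j\geq0$ for all $j$,
while (point) with the strict guard forces $\sum_jy_j=-x/2<0$.
Hence Definition~\ref{def:gnta} is too narrow for strict inequalities.
\end{example}

The remedy is to treat the state and the directions alike, as vectors in $\R^{n+1}$.

\begin{definition}[Chain]\label{def:chain}
A \emph{chain of length $k$} for a linear loop program $L$ consists of numbers
$\lambda_1\geq\dots\geq\lambda_k>0$ and vectors $v_1,\ldots,v_k\in\R^{n+1}$ with
$z(v_k)=1$ such that, with $v_0:=0$,
\begin{equation}\label{eq:chain}
A_iv_j+B_i(\lambda_jv_j+v_{j-1})\geq0
\end{equation}
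for all rows $i$ of the system of $L$ and all $j$,
with strict inequality if $i$ is a strict row and $j=k$.
Its \emph{sequence} is $\hat u_t:=\sum_je_j(t)v_j$, where $e_{k+1}:=0$ and
\[
e_j(t+1)=\lambda_je_j(t)+e_{j+1}(t),\qquad e_k(0)=1,\quad e_j(0)=0\ \ (j<k).
\]
Its \emph{execution} $u$ consists of the first $n$ coordinates of $\hat u$.
\end{definition}

Let $m_j$ be the number of indices $l>j$ with $\lambda_l=\lambda_j$.
Downward induction on $j$ shows that $e_j\geq0$, that $e_j(t)>0$ for $t\geq k-j$,
and that $e_j=\Theta(t^{m_j}\lambda_j^t)$.
Consequently $e_{j+1}=o(e_j)$, and every sequence annihilated by
$\prod_{l\geq j}(S-\lambda_l)$ is $O(e_j)$.
For a linear form $f$ it follows that
\begin{equation}\label{eq:first-index}
f(\hat u_t)=\Theta(e_j)\quad\text{if $j$ is the first index with $f(v_j)\neq0$.}
\end{equation}
The two rows that express $z'=z$ give
\begin{equation}\label{eq:z}
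z(v_{j-1})=(1-\lambda_j)\,z(v_j).
\end{equation}

\begin{proposition}[Soundness]\label{prop:soundness}
The sequence of a chain is admissible,
and its execution is an infinite execution of $L$.
If $L$ is closed and $\lambda_k=1$, then a suffix of this execution is the
execution of a GNTA of size $k-1$ with the same
$\lambda_1,\ldots,\lambda_{k-1}$.
Its directions are linearly independent if the $v_j$ are.
\end{proposition}
\begin{proof}
We have $(\hat u_t,\hat u_{t+1})=\sum_je_j(t)\,(v_j,\lambda_jv_j+v_{j-1})$ with
$e_j(t)\geq0$ and $e_k(t)>0$.
So all rows hold at all times, the strict rows hold strictly,
and $z(\hat u_t)=1$.

Let $L$ be closed and $\lambda_k=1$.
By \eqref{eq:z} we have $v_j=(\bar v_j,0)$ for $j<k$.
For $j<k$ put
$\beta_j(t):=e_j(t+1)-e_j(t)=(\lambda_j-1)e_j(t)+e_{j+1}(t)$, and put $\beta_k:=0$.
Then $u_{t+1}-u_t=\sum_{j<k}\beta_j(t)\bar v_j$ and
$\beta_j(t+1)=\lambda_j\beta_j(t)+\beta_{j+1}(t)$.
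Since $\beta_j(k)>0$ for $j<k$, we can define
\[
x:=u_k,\qquad y_j:=\beta_j(k)\,\bar v_j,\qquad
\mu_{j-1}:=\beta_j(k)/\beta_{j-1}(k).
\]
Condition (point) says that $(u_k,u_{k+1})$ is a transition,
and (ray) is \eqref{eq:chain} multiplied by $\beta_j(k)$.
By induction, the $j$-th entry of $U^l\mathbf1$ is $\beta_j(k+l)/\beta_j(k)$.
So the execution of this GNTA is $(u_{k+t})_{t\geq0}$.
\qed
\end{proof}


\section{Completeness}
\label{sec:completeness}

The goal of this section is the following theorem.

\begin{theorem}[Completeness with Optimal Growth]\label{thm:main}
Let $L$ be a nonterminating linear loop program with $n$ variables.
\begin{enumerate}
\item[(i)] There is a chain of length at most $n+1$ whose execution $u$ satisfies
\[
|u_t|=O(1+|x_t|)\quad\text{for every infinite execution $x$ of $L$,}
\]
where the implied constant may depend on $x$.
\item[(ii)] For every infinite execution $x$ of $L$ there is a chain of length at
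most $n+1$ whose execution $u$ satisfies, for all affine $f\colon\R^n\to\R$ and
all gauges $\gamma$,
\[
f(x_t)=o(\gamma)\Rightarrow f(u_t)=o(\gamma),\qquad
f(x_t)=O(\gamma)\Rightarrow f(u_t)=O(\gamma).
\]
\end{enumerate}
If $L$ is closed, then in both statements $u$ can be taken to be the execution of
a GNTA of size at most $n$ with linearly independent directions and all
$\lambda_j\geq1$.
\end{theorem}

We first replace an arbitrary solution by a regular one that keeps its upper
bounds (Sect.~\ref{ssec:rounding}).
Next we study the least growth (Sect.~\ref{ssec:least}).
Finally we shorten regular solutions without losing their bounds
(Sect.~\ref{ssec:size}) and assemble the proof.

\subsection{Rounding Down}
\label{ssec:rounding}

\begin{definition}[Small Solutions]
Let $0<\theta\leq\infty$.
An $I$-solution $x$ is \emph{$\theta$-small on $I$} iff $\theta=\infty$ or one of
the following holds:
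\[
\text{\rm(S1)}\ \ \liminf_{t\to\infty}\theta^{-t}|x_t|=0,
\qquad
\text{\rm(S2)}\ \ \liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_{i\in I}
\theta^{-t}|s_i(t)|=0 .
\]
\end{definition}

Smallness passes to subsets of $I$.
Dropping a prefix of $x$ affects none of the statements below,
so in the proofs we assume that the slacks of $x$ are nonnegative from $t=0$ on.
We can also \emph{normalize} a number $0<r<\infty$ to $1$:
replacing $x_t$ by $r^{-t}x_t$ and $B_i$ by $rB_i$ turns $s_i(t)$ into
$r^{-t}s_i(t)$ and $H_i(\lambda)$ into $H_i(r\lambda)$.

The first lemma is the key step.
It produces solutions with a base strictly below $r$ from a hypothesis that
concerns only a subsequence of times.

\begin{lemma}[Gap]\label{lem:gap}
Let $0<r\leq\infty$.
Put $\lambda(\eps):=r(1-\eps)$ if $r<\infty$ and $\lambda(\eps):=1/\eps$ otherwise.
Let $x$ be an $I$-solution that is $r$-small on $I$, and suppose that
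$R:=\{i\in I\mid\gr(s_i)<r\}$ is not all of $I$.
Then there is a $y\in\R[\eps]^N$ such that $H_i(\lambda(\eps))y\in\F$ is
nonnegative for all $i\in I$, zero for all $i\in R$,
and positive for at least one $i$.
\end{lemma}
\begin{proof}
Suppose not.
Then Lemma~\ref{lem:tucker} gives polynomials $w_i(\eps)$ with
$\sum_iw_iH_i(\lambda(\eps))=0$ and $w_i>0$ in $\F$ for all $i\notin R$. Put
\[
p_t(\eps):=\sum_{i\notin R}w_i(\eps)s_i(t),\qquad
q_t(\eps):=\sum_{i\in R}w_i(\eps)s_i(t).
\]
For $i\notin R$ the lowest nonzero coefficient of $w_i=\sum_jw_{i,j}\eps^j$ is
positive.
The $k$-th Taylor coefficient of $w_i/(1-K\eps)$ is $\sum_{j\leq k}w_{i,j}K^{k-j}$,
so for large $K$ it is nonnegative for every $k$.
Fix such a $K$.
Then $p_t/(1-K\eps)$ has nonnegative Taylor coefficients for every $t$.
We derive a contradiction by showing $\gr(s_i)<r$ for $i\notin R$.

\paragraph{Case $r<\infty$.}
Normalize $r$ to $1$, so that $\lambda=1-\eps$.
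With $\psi_t$ from Lemma~\ref{lem:dep}, viewed as a polynomial in $\eps$, define
\[
\chi_t:=\psi_t+\sum_{l\geq0}\lambda^{-l-1}q_{t+l}.
\]
Choose $0<\sigma<1$ with $s_i=O(\sigma^t)$ for $i\in R$,
and choose $0<\eps_0<1-\sigma$.
On the complex disc $|\eps|\leq\eps_0$ the series converges uniformly and is
uniformly $O(\sigma^t)$.
So each of its Taylor coefficients tends to $0$ as $t\to\infty$.

The coefficients of $\psi_t$ tend to $0$ along a common subsequence of times.
Under (S1) this is clear from the definition of $\psi_t$.
Under (S2) we have $\liminf_t\sum_{l\leq D}\sum_is_i(t+l)=0$ for every $D$,
since otherwise the averages in (S2) would stay away from $0$,
and Lemma~\ref{lem:dep} applies.

Let $c_k(t)$ be the $k$-th Taylor coefficient of $\chi_t/(1-K\eps)$ and put
$c_{-1}:=0$.
We have shown that each $c_k$ tends to $0$ along a subsequence.
From \eqref{eq:telescope} we get $\chi_{t+1}-(1-\eps)\chi_t=p_t$, and therefore
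\[
c_k(t+1)-c_k(t)\geq-c_{k-1}(t).
\]
If $c_{k-1}\leq0$ at all times, then $c_k$ is nondecreasing,
and hence $c_k\leq0$ at all times.
By induction this holds for all $k$.
Thus $\chi_t(\eps)\leq0$ for all $t$ and all $0<\eps<\min\{\eps_0,1/K\}$.
Fix such an $\eps$ with $w_i(\eps)>0$ for $i\notin R$. For every $T$,
\[
\sum_{t<T}\lambda^{-t-1}p_t=\lambda^{-T}\chi_T-\chi_0\leq-\chi_0 .
\]
Hence $s_i=O(\lambda^t)$ for $i\notin R$, and $\lambda<1$.

\paragraph{Case $r=\infty$.}
Define $\chi_t:=\sum_iw_iA_ix_t-\sum_{l\geq0}\eps^lq_{t+l}$.
The rows in $R$ have finite growth rate,
so all $\chi_t$ are analytic on a common disc around $0$.
From $\sum_iw_iB_i=-\eps\sum_iw_iA_i$ we get $\chi_t-\eps\chi_{t+1}=p_t$.
With $c_k(t)$ defined as before, this gives $c_k(t)\geq c_{k-1}(t+1)$,
so all $c_k(t)$ are nonnegative.
For a small fixed $\eps>0$ we conclude
$\sum_{t<T}\eps^tp_t=\chi_0-\eps^T\chi_T\leq\chi_0$ for every $T$.
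Hence $s_i=O(\eps^{-t})$ for $i\notin R$.
\qed
\end{proof}

The second lemma extracts a term with base exactly $r$.
We use the linear program of~\cite[Sect.~3.1]{WT26} and add upper bounds that
limit the degree in each row.

\begin{lemma}[Leading Term]\label{lem:leading}
Let $0<r<\infty$ and let $x$ be an $I$-solution with $\gr(s_i^x)\leq r$ for all
$i\in I$.
There is an $I$-solution $u_t=r^tp(t)$, with $p$ a polynomial, such that
$x$ is $r$-small on $I\setminus\supp u$,
and $s_i^x$ is not $o(s_i^u)$ for any $i\in\supp u$.
\end{lemma}
\begin{proof}
Let $d_i$ be the least $d\in\mathbb{N}$ with $s_i^x=o(t^dr^t)$,
or $\infty$ if there is none.
Write $H_i$ for $H_i(r+\eps)$ and consider the constraints
\[
-1\leq H_iX\quad(i\in I),\qquad H_iX\leq\eps^{-d_i}\quad(d_i<\infty)
\]
on $X\in\F^N$. They are satisfied by $X=0$.
For feasible $X$, the slack of $[X]_r$ in row $i$ is zero or asymptotic to
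$ct^er^t$ with $c>0$ and $e<d_i$.
Let $J$ be the set of rows $j$ such that $H_jX$ has no pole for any feasible $X$.
For each $j\notin J$ pick a feasible $X$ for which $H_jX$ has a pole,
and let $u$ be the sum of the resulting sequences $[X]_r$.
Then $u$ is an $I$-solution with support $I\setminus J$,
and the last claim follows from $e<d_i$.

It remains to verify (S2) on $J$. Let $j\in J$.
The objective $H_jX$ is bounded by $1/\eps$ on the feasible set.
So it attains a maximum, and this maximum has no pole.
By duality there are $\alpha_i,\beta_i\geq0$ in $\F$, with $\beta_i=0$ if
$d_i=\infty$, such that
\[
H_j+\sum_i\alpha_iH_i-\sum_i\beta_iH_i=0
\]
and such that $\sum_i\alpha_i+\sum_{d_i<\infty}\beta_i\eps^{-d_i}$ has no pole.
Hence $\alpha_i=O(1)$ and $\beta_i=O(\eps^{d_i})$ as $\eps\downarrow0$.
Put $\Sigma_i(\eps):=\sum_ts_i^x(t)(r+\eps)^{-t-1}\geq0$.
For finite $d_i$ we have $\Sigma_i=o(\eps^{-d_i-1})$ by the choice of $d_i$.
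We apply \eqref{eq:abel} to the displayed dependency,
clearing denominators first and dividing by them afterwards.
Its coefficients have no pole, so
\[
\Sigma_j\ \leq\ \Sigma_j+\sum_i\alpha_i\Sigma_i
\ =\ \sum_i\beta_i\Sigma_i+O(1)\ =\ o(1/\eps).
\]
For $\eps=r/T$ and $t<T$ we have $(r+\eps)^{-t-1}\geq r^{-t-1}/3$.
Therefore $\sum_{t<T}r^{-t}s_j^x(t)=o(T)$.
\qed
\end{proof}

\begin{proposition}[Replacement]\label{prop:replacement}
Let $0<\theta\leq\infty$ and let $x$ be an $I$-solution that is $\theta$-small
on $I$.
There is a regular $I$-solution $u$ with all bases less than $\theta$ such that
$\supp u\supseteq\supp x$ and
\begin{equation}\label{eq:inherit}
s_i^x=o(\gamma)\ \Longrightarrow\ s_i^u=o(\gamma)
\quad\text{for all $i\in I$ and all gauges $\gamma$.}
\end{equation}
\end{proposition}
\begin{proof}
We use induction on $|I|$. For $I=\emptyset$ take $u=0$.
Otherwise let $r:=\min\{\theta,\max_i\gr(s_i^x)\}$.
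Note that \eqref{eq:inherit} holds in row $i$ whenever $s_i^u$ is regular and
nonzero and $s_i^x$ is not $o(s_i^u)$.
Indeed, if such an $s_i^u$ is not $o(\gamma)$, then $\gamma=O(s_i^u)$.

\paragraph{Case 1: $r>0$ and $x$ is not $r$-small on $I$.}
Then $r<\theta$, so $r$ is finite and bounds all growth rates.
Take $u^1$ from Lemma~\ref{lem:leading} and let $J:=I\setminus\supp u^1$.
Since $x$ is $r$-small on $J$, we have $J\neq I$.
The induction hypothesis for $J$ and $r$ gives $u^2$ with bases less than $r$.
Put $u:=u^1+u^2$.
In the rows of $J$ it has the slacks of $u^2$.
In the other rows its slacks are asymptotic to those of $u^1$,
so they are eventually positive and satisfy \eqref{eq:inherit} by the note above.

\paragraph{Case 2: $r>0$ and $x$ is $r$-small on $I$.}
Some row has growth rate at least $r$, so Lemma~\ref{lem:gap} provides $y$.
Let $J\neq I$ be the set of rows with $H_i(\lambda(\eps))y=0$.
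The induction hypothesis for $J$ and $r$ gives $u^2$ with bases less than $r$.
Choose a real $\eps>0$ so small that $\mu:=\lambda(\eps)\in(0,r)$ exceeds these
bases and $H_i(\mu)y(\eps)>0$ for $i\notin J$.
Put $u_t:=\mu^ty(\eps)+u^2_t$.
In the rows of $J$ it has the slacks of $u^2$.
For $i\notin J$ we have $s_i^u\sim c\mu^t$ with $c>0$, while
$\gr(s_i^x)\geq r>\mu$. So \eqref{eq:inherit} holds again.

\paragraph{Case 3: $r=0$.}
Apply Lemma~\ref{lem:tucker} to the forms $H_i(\eps)$ with $R=\emptyset$.
All growth rates are $0$, so \eqref{eq:abel} holds for every $\lambda=\eps>0$.
It shows that $\sum_i\sum_tw_i(\eps)s_i^x(t)\eps^{-t-1}$ stays bounded as
$\eps\downarrow0$.
All terms are nonnegative for small $\eps$.
Thus $s_i^x(t)=0$ whenever $w_i\neq0$ and $t\geq\deg w_i$.
So $H_i(\eps)y>0$ for all $i\in\supp x$.
Take $u_t:=\eps^ty(\eps)$ for a small real $\eps<\min\{1,\theta\}$.
Its slacks tend to $0$, which gives \eqref{eq:inherit}.
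\qed
\end{proof}

\subsection{Least Growth}
\label{ssec:least}

If a solution falls far below a gauge infinitely often,
then some regular solution stays below it.

\begin{lemma}[Sporadic Bounds]\label{lem:sporadic}
Let $x$ be an $I$-solution and let $\gamma$ be a gauge with
$\liminf_t|x_t|/\gamma(t)=0$.
Then there is a regular $I$-solution $u$ with $\supp u\supseteq\supp x$ and
$|u_t|=o(\gamma)$.
\end{lemma}
\begin{proof}
Let $\gamma(t)=t^d\rho^t$ and normalize $\rho$ to $1$.
If $d=0$, then (S1) holds and we apply Proposition~\ref{prop:replacement} with
$\theta=1$.

For $d\geq1$ we adapt the duality argument of~\cite[Thm.~12]{KOW26}.
Apply Lemma~\ref{lem:tucker} over $\R$, with $R=\emptyset$, to the forms
\[
\ell_{i,j}(c):=(A_i+B_i)c_j+B_ic_{j+1}\qquad(i\in I,\ 0\leq j<d)
\]
in the unknowns $c_0,\ldots,c_{d-1}\in\R^N$, where $c_d:=0$.
We obtain a point $c$ and multipliers $w_{i,j}\geq0$.
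The polynomial $u^1_t:=\sum_j\binom tjc_j$ has the slacks
$\sum_j\binom tj\ell_{i,j}(c)\geq0$.
Let $J:=I\setminus\supp u^1$.
For $i\in J$ we have $\ell_{i,0}(c)=0$ and hence $w_{i,0}>0$.

Put $\phi_j(t):=\sum_iw_{i,j}B_ix_t$, with $w_{i,-1}:=0$.
The coefficient of $c_j$ in the identity $\sum_{i,j}w_{i,j}\ell_{i,j}=0$ gives
$\sum_iw_{i,j}(A_i+B_i)=-\sum_iw_{i,j-1}B_i$. Therefore
\[
\phi_j(t+1)-\phi_j(t)=\phi_{j-1}(t)+\sum_iw_{i,j}\,s_i^x(t)\qquad(0\leq j<d).
\]
Suppose that (S2) fails on $J$ for $\theta=1$.
Then $\phi_0(t)\geq\delta_0t$ for some $\delta_0>0$ and all large $t$.
By induction, $\phi_j(t)\geq\delta_jt^{j+1}$ for some $\delta_j>0$ and all large $t$.
For $j=d-1$ this contradicts $\liminf_t|x_t|/t^d=0$.

So $x$ is $1$-small on $J$, and Proposition~\ref{prop:replacement} gives a regular
$J$-solution $u^2$ with bases less than $1$ whose support contains $J\cap\supp x$.
The sum $u:=u^1+u^2$ is as required.
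\qed
\end{proof}

The next lemma deals with the phenomenon seen in Fig.~\ref{fig:intro}(a).

\begin{lemma}[Attainment]\label{lem:attainment}
Suppose that $L$ has an admissible sequence.
Let $f_1,\ldots,f_m$ be linear forms on $\R^{n+1}$, one of which is $z$.
Among the gauges $\gamma$ such that $\max_l|f_l(u_t)|=\Theta(\gamma)$ for some
admissible $u$, there is a least one.
\end{lemma}
\begin{proof}
Every admissible $u$ has such a gauge $t^d\rho^t$, since $z$ is a positive constant.
Let $r$ be the infimum of the numbers $\rho$ that occur.
It suffices to show that $r$ occurs, because we can then minimize $d$.

Watch $f_1,\ldots,f_m$, and let $I$ be the enlarged system.
For each $I'\subseteq I$ apply Lemma~\ref{lem:tucker} to the forms $H_i(r+\eps)$,
$i\in I'$, with $R=\emptyset$.
Choose $\eps_0>0$ such that all of the finitely many nonzero multipliers obtained
in this way are positive on $(0,\eps_0)$.
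Take an admissible $u$ with $\rho<r+\eps_0$ and extend it to a regular
$I$-solution.
Split it as $u=u^{\mathrm{hi}}+u^{\mathrm{mid}}+u^{\mathrm{lo}}$,
with bases in $[r+\eps_0,\infty)$, $(r,r+\eps_0)$, and $(0,r]$, respectively.

Let $I'$ be the set of rows in which $u^{\mathrm{hi}}$ has zero slack.
It contains the watching rows.
Outside $I'$ the slack of $u^{\mathrm{hi}}$ is eventually positive,
and $u^{\mathrm{mid}}+u^{\mathrm{lo}}$ is an $I'$-solution.
Let $y$ and $w$ be the vectors chosen for $I'$,
and put $J:=\{i\in I'\mid w_i\neq0\}$.

We claim that $u^{\mathrm{mid}}$ has zero slack on $J$.
Otherwise let $\mu\in(r,r+\eps_0)$ be the largest base of these slacks.
Apply \eqref{eq:abel} to a suffix of $u^{\mathrm{mid}}+u^{\mathrm{lo}}$ with
nonnegative slacks on $J$, and let $\lambda=r+\eps$ decrease to $\mu$.
The left side tends to $+\infty$ while the right side stays bounded,
a contradiction.

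Now replace $u^{\mathrm{mid}}$ by $[\eps^{-D}y]_r$.
The slacks on $J$ do not change.
For large $D$ the new term dominates $u^{\mathrm{lo}}$ in the rows of
$I'\setminus J$ and makes their slacks eventually positive.
The rows outside $I'$ are still dominated by $u^{\mathrm{hi}}$.
Dropping the watching variables thus leaves an admissible sequence.
Its slacks in $I'$, and hence the values of all $f_l$, have bases at most $r$.
\qed
\end{proof}

\subsection{Bounding the Size}
\label{ssec:size}

The regular solutions constructed so far can have large order.
A compression to the dimension of the state space also underlies
\cite[Thm.~3]{KOW26}.
We need one that respects $\preceq$ and keeps the strict rows strict.

\begin{lemma}[Compression]\label{lem:compression}
For every admissible sequence $u$ there is a chain with linearly independent
vectors whose sequence is $\preceq u$.
If $L$ is closed, the chain can be chosen with $\lambda_k=1$.
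\end{lemma}
\begin{proof}
If $L$ is closed, deleting the terms of $u$ with base less than $1$ leaves an
admissible sequence $\preceq u$.
In that case we consider only sequences with bases at least $1$ in what follows.
Among the admissible sequences $\preceq u$ choose one of least order $k$,
and call it $u$ again.
Let it be annihilated by $\prod_{j}(S-\lambda_j)$ with
$\lambda_1\geq\dots\geq\lambda_k>0$.
Its $z$-coordinate is a nonzero constant, so some $\lambda_j$ equals $1$.
In particular, $\lambda_k=1$ if $L$ is closed.

\paragraph{Part 1: a chain.}
Put $u^{(k)}:=u$ and $u^{(j-1)}:=(S-\lambda_j)u^{(j)}$, so that $u^{(0)}=0$.
The bases of $u^{(j)}$ are at least $\lambda_j$.
If $\sigma$ is an eventually positive regular sequence with bases at least
$\lambda$, then $(S-\lambda)\sigma$ is zero or eventually positive.
Indeed, either the leading term has a base $\mu>\lambda$ and is multiplied by
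$\mu-\lambda$, or $\sigma=\lambda^tp(t)$ and we obtain
$\lambda^{t+1}(p(t+1)-p(t))$.
So every $u^{(j)}$ is a solution.
After shifting and scaling $u$, the vectors $v_j:=u^{(j)}_0$ form a chain.
Its sequence is $u$, because $S^tu=\sum_je_j(t)u^{(j)}$.
Moreover $v_1\neq0$, since $u^{(1)}_t=\lambda_1^tv_1$ and $u$ has order $k$.

\paragraph{Part 2: independence.}
Suppose that $v_p=\sum_{j<p}c_jv_j$ for some $p$. Then $p\geq2$.
Put $\kappa_j:=-c_j$ for $j<p$, $\kappa_p:=1$, and $\kappa_j:=0$ for $j>p$.
We construct eventually positive regular scalar sequences $\xi_1,\ldots,\xi_k$
and a scalar sequence $\eta$ such that, with $\xi_{k+1}:=0$,
\begin{equation}\label{eq:xi}
(S-\lambda_j)\xi_j=\xi_{j+1}+\kappa_j\eta\qquad(1\leq j\leq k),
\end{equation}
and such that the following hold.
\begin{enumerate}
\item[(a)] All $\xi_j$ are annihilated by one product of $k-1$ factors
$S-\lambda$, with $\lambda\geq1$ in each factor if $L$ is closed.
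\item[(b)] For $j\neq p$ and $l\geq j$ we have $\xi_l=O(e_j)$ or $\xi_l\to0$.
\end{enumerate}
This contradicts the choice of $u$, as follows.
Put $\tilde u_t:=\sum_j\xi_j(t)v_j$.
From \eqref{eq:xi} and $\sum_j\kappa_jv_j=0$ we get
$\tilde u_{t+1}=\sum_j\xi_j(t)(\lambda_jv_j+v_{j-1})$.
So $\tilde u$ is admissible by \eqref{eq:chain},
and its order is less than $k$ by~(a).
A linear form $f$ that vanishes on all $v_j$ vanishes on $\tilde u$.
For any other $f$, the first index $j$ with $f(v_j)\neq0$ is different from $p$.
So (b) and \eqref{eq:first-index} give $\tilde u\preceq u$.

\paragraph{Case $p<k$.}
Choose $K>|c_{p-1}|$. Put $\xi_j:=e_j$ for $j>p$, and
\[
\xi_p:=Ke_{p+1},\qquad
\eta:=\bigl(K(\lambda_{p+1}-\lambda_p)-1\bigr)e_{p+1}+Ke_{p+2}.
\]
Then \eqref{eq:xi} holds for $j\geq p$, and $\eta=O(e_{p+1})$.
We solve \eqref{eq:xi} for $j=p-1,\ldots,1$ such that $\xi_j$ is eventually
positive and $e_{p+1}=o(\xi_j)$.
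We use the following fact about the equation $(S-\lambda)\xi=\sigma$,
where $\sigma$ is regular with bases at most $\lambda$.
If $\lambda$ is not a base of $\sigma$, it has a regular solution $\xi\sim\lambda^t$.
If $\lambda$ is a base of $\sigma$, it has a regular solution
$\xi\sim ct\sigma(t)$ with $c>0$.

For $j=p-1$ and $\lambda_{p-1}>\lambda_{p+1}$, the first alternative applies.
For $j=p-1$ and $\lambda_{p-1}=\lambda_p=\lambda_{p+1}$, the right side of
\eqref{eq:xi} is asymptotic to $(K+c_{p-1})e_{p+1}$, which is positive,
and the second alternative applies.
For $j<p-1$ the right side is asymptotic to $\xi_{j+1}$,
and either alternative gives an eventually positive $\xi_j$ with
$\xi_{j+1}=o(\xi_j)$.
By construction, $\xi_l$ is annihilated by
$\prod_{i\geq l,\,i\neq p}(S-\lambda_i)$.
This gives (a) and $\xi_l=O(e_l)$, hence~(b).

\paragraph{Case $p=k$.}
If $\lambda_k=1$, then \eqref{eq:z} gives $z(v_j)=0$ for $j<k$,
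which is incompatible with $z(v_k)=1$.
So $\lambda_k<1$, the program is not closed, and $\lambda_{k-1}\leq1$.
For small $\delta>0$ let $\mu$ be the unique solution of
\[
\mu-\lambda_{k-1}=\delta-c_{k-1}\delta(\mu-\lambda_k).
\]
It tends to $\lambda_{k-1}$ as $\delta\to0$.
If $\lambda_{k-1}<1$, then $0<\mu<1$ for small $\delta$.
If $\lambda_{k-1}=1$, then \eqref{eq:z} gives
$1=z(v_k)=c_{k-1}z(v_{k-1})=c_{k-1}(1-\lambda_k)$, and so $\mu=1$. Put
\[
\xi_{k-1}(t):=\mu^t,\qquad\xi_k(t):=\delta\mu^t,\qquad
\eta(t):=\delta(\mu-\lambda_k)\mu^t .
\]
Then \eqref{eq:xi} holds for $j\geq k-1$, and $|\eta(t)|\leq\delta\mu^t$.
For $j<k-1$ define $\xi_j$ by \eqref{eq:xi} and $\xi_j(0):=1$.
Take $\delta$ so small that $\delta|c_j|\leq2^{-k}$ for all $j$.
Then $\xi_j(t)\geq2^{j-k+1}\mu^t$ for all $j<k$ and all $t$.
This follows by downward induction on $j$ and induction on $t$ from
\[
\xi_j(t+1)\geq\xi_{j+1}(t)-|c_j\eta(t)|\geq(2^{j-k+2}-2^{-k})\mu^t
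\geq2^{j-k+1}\mu^{t+1}.
\]
For $l<k$ the sequence $\xi_l$ is annihilated by
$(S-\mu)\prod_{l\leq i<k-1}(S-\lambda_i)$, and $\xi_k=\delta\xi_{k-1}$.
This gives (a).
Since either $\mu=\lambda_{k-1}=1$ or both are less than $1$,
for $l<k$ we have $\xi_l=O(e_l)$ if $\lambda_l\geq1$, and $\xi_l\to0$ otherwise.
This gives (b).
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We start with (ii). Let $x$ be an infinite execution.
For each gauge $\gamma$ let $V_\gamma$ be the space of linear forms $f$ on
$\R^{n+1}$ with $f(\hat x_t)=o(\gamma)$.
These spaces are nested, so there is a basis $f_1,\ldots,f_{n+1}$ of the dual
space such that each $V_\gamma$ is spanned by a part of it.
Watch these forms and apply Proposition~\ref{prop:replacement} with
$\theta=\infty$ to the extension of $\hat x$.
After dropping the watching variables we have an admissible sequence $u$.
By \eqref{eq:inherit} for the watching rows, $f_l(u_t)=o(\gamma)$ whenever
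$f_l\in V_\gamma$. Hence $u\preceq\hat x$.
Lemma~\ref{lem:compression} gives a chain whose sequence is $\preceq\hat x$.
Its vectors are independent in $\R^{n+1}$, so its length is at most $n+1$.
Affine functions of $x_t$ are linear forms in $\hat x_t$, and (ii) follows.

For (i), note that we have just found an admissible sequence.
Let $\gamma$ be the least gauge from Lemma~\ref{lem:attainment},
applied to all $n+1$ coordinates.
By Lemma~\ref{lem:compression} there is a chain of length at most $n+1$ whose
sequence is $O(\gamma)$.
Let $x$ be any infinite execution.
If $\liminf_t|\hat x_t|/\gamma(t)=0$, then Lemma~\ref{lem:sporadic} yields an
admissible sequence that is $o(\gamma)$, against the choice of $\gamma$.
So $\gamma(t)=O(1+|x_t|)$, which proves (i).

If $L$ is closed, both chains can be chosen with $\lambda_k=1$.
Proposition~\ref{prop:soundness} turns them into GNTAs of size at most $n$,
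and passing to a suffix preserves all bounds by gauges.
\qed
\end{proof}

Three examples mark the limits of the theorem.

\begin{example}[The Size Is Optimal]
Consider the loop $a_1'=a_1+1$ and $a_j'=a_j+a_{j-1}$ for $1<j\leq n$.
In every execution, $a_n$ is a polynomial of degree exactly $n$ in $t$.
A chain of length $k$ generates a sequence of order at most $k$,
and the increments of a GNTA of size $k$ satisfy a linear recurrence of order $k$.
So length $n+1$ and size $n$ are necessary.
\end{example}

\begin{example}[Single Variables]
Statement (i) has no analogue for a single variable.
The loop $a\geq0$, $c\geq1$, $a+b\geq c$, $a'=b$, $c'=2c$ has an execution with
$c_t=2^t$ in which $a_t=0$ for even $t$ and $a_t=2^t$ for odd $t$.
Every execution satisfies $a_t+a_{t+1}\geq2^t$,
so $a_t=\Omega(2^t)$ whenever $a_t$ is eventually regular.
For this reason (ii) is stated in terms of gauges.
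\end{example}

\begin{example}[Convexity Does Not Suffice]
The relation $a\geq1$, $a'\geq a+1/a$ is closed and convex.
All its executions satisfy $a_{t+1}^2\geq a_t^2+2$,
and choosing the least successor gives $a_{t+1}^2\leq a_t^2+3$.
So the least growth is $\sqrt t$, which no regular sequence attains.
\end{example}


\section{Computing the Least Growth}
\label{sec:computing}

Theorem~\ref{thm:main} reduces questions about the growth of arbitrary executions
to questions about $O(n^2)$ real numbers.

\begin{corollary}[Least Growth]\label{cor:least}
Let $L$ be a nonterminating linear loop program with $n$ variables and let $\pi$
be the projection onto some of them.
There is a gauge $\gamma(t)=t^d\rho^t$ with $d\leq n$ such that
$1+|\pi u_t|=\Theta(\gamma)$ for the execution $u$ of some chain of length at
most $n+1$, and no infinite execution satisfies $1+|\pi x_t|=o(\gamma)$.
If $\pi$ is the identity, every infinite execution satisfies
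$1+|x_t|=\Omega(\gamma)$.
\end{corollary}
\begin{proof}
Take $\gamma$ from Lemma~\ref{lem:attainment},
applied to $z$ and the chosen variables.
Lemma~\ref{lem:compression} gives a chain with $1+|\pi u_t|=O(\gamma)$,
and this is $\Theta(\gamma)$ by minimality.
By \eqref{eq:first-index} we have $d\leq n$.
The remaining claims follow from Theorem~\ref{thm:main}(ii) and~(i),
together with the minimality of $\gamma$.
\qed
\end{proof}

For instance, the least growth of a linear loop is never $t\log t$, $2^t/t$,
or $2^{t+\sqrt t}$, although single executions can grow in each of these ways.

\begin{corollary}[Algorithms]\label{cor:algorithms}
Let $L$ be a linear loop program with rational coefficients.
\begin{enumerate}
\item[(a)] If $L$ is nonterminating, then the number $\rho$ in
Corollary~\ref{cor:least} is algebraic, and $\rho$ and $d$ can be computed.
\item[(b)] Consider finitely many conditions $f(x_t)=o(t^d\rho^t)$ or
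$f(x_t)=O(t^d\rho^t)$, each with its own rational affine $f$, rational
$\rho\geq1$, and $d\in\mathbb{N}$.
It is decidable whether some infinite execution satisfies all of them.
\end{enumerate}
For fixed $n$, both tasks can be solved in polynomial time.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:soundness}, Theorem~\ref{thm:main}(ii), and
Corollary~\ref{cor:least}, it suffices to consider chains of length $k\leq n+1$.
Enumerate $k$ and the pattern of equalities among
$\lambda_1\geq\dots\geq\lambda_k$. This fixes the numbers $m_j$.
The chains with this pattern are defined by polynomial constraints of degree at
most two in $O(n^2)$ unknowns.

By \eqref{eq:first-index}, the condition $f(\hat u_t)=o(t^d\rho^t)$ holds iff
$f(v_j)=0$ for all $j$ with $(\lambda_j,m_j)\geq(\rho,d)$ in the lexicographic order.
For $O(t^d\rho^t)$, replace $\geq$ by $>$.
So (b) is an existential sentence over the reals.

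For (a), enumerate in addition the first index $j$ such that $z$ or a chosen
variable is nonzero on $v_j$.
The possible values of $\lambda_j$ form a semialgebraic set defined over
$\mathbb{Q}$.
The pair $(\rho,d)$ is the least pair $(\lambda_j,m_j)$ that occurs in any of the
finitely many cases.
Quantifier elimination finds it, and runs in polynomial time when the number of
variables is fixed~\cite[Ch.~14]{BPR06}.
\qed
\end{proof}


\section{Related Work}
\label{sec:related-work}

A first group of results concerns deterministic loops.
Tiwari~\cite{Tiwari04} and Braverman~\cite{Braverman06} decided termination over
the reals, and Hosseini et al.~\cite{HOW19} over the integers.
Leike and Heizmann~\cite{LH16} introduced GNTAs and proved the completeness
theorem that we strengthen~\cite[Thm.~11]{LH16}.
They also showed that a closed loop with a bounded execution has a fixed point.
This is the case of the gauge $1$ in Theorem~\ref{thm:main}.
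The survey~\cite{BGOW26} covers further certificates, such as recurrence sets.

A second group concerns nondeterministic loops.
Guilmant et al.~\cite{GLOW24} decided termination over the reals in dimension two.
For closed loops of any dimension, Karimov, Ouaknine, and Worrell proved that
nontermination implies a regular execution, and a recurrent translate of a cone
with at most $n$ generators on which an affine update
suffices~\cite[Thms.~1 and~3]{KOW26}.
They deduced that termination is decidable, in polynomial time for fixed $n$.
We therefore do not claim the bare existence of a small certificate for closed
loops as new.
Wang and Tan~\cite{WT26} placed nontermination of closed loops over the reals and
the rationals in NP.
Zhao et al.~\cite{ZZG26} proved that termination is coNP-complete over these
fields and $\Pi^0_2$-complete over the integers.

The closest earlier statement about growth is~\cite[Thm.~12]{KOW26}:
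a closed loop with a subexponential execution has a polynomial execution of degree
at most $n$.
Also, finitely many bounds $f(x_t)=O(\gamma)$ can be expressed by extra variables
that compute $\gamma$.
So for closed loops, a regular execution that obeys such bounds can be obtained
from~\cite{KOW26}, in a larger dimension.
This encoding does not express bounds $o(\gamma)$ or bounds that hold only
infinitely often, and it does not show that a least growth exists.
To our knowledge, Theorem~\ref{thm:main} is the first result that covers these
points for all gauges, and it does so within size $n$.

Our method owes most to Wang and Tan~\cite[Sect.~3]{WT26}.
They remove inequalities in order of decreasing growth rate,
using positive dependencies between the forms $H_i(\lambda)$ and poles of
parametric linear programs.
Proposition~\ref{prop:replacement} follows this scheme.
Their procedure adds the fastest terms that the system permits,
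whereas ours adds only terms that the given execution justifies.
The remaining slacks then need not be summable at the critical rate.
Lemma~\ref{lem:gap} therefore takes the place of their Lemma~7
and assumes smallness only along a subsequence.
The functions $\phi_j$ in Lemma~\ref{lem:sporadic} come from the proof
of~\cite[Thm.~12]{KOW26} and are akin to nested ranking functions~\cite{LH15}.


\section{Conclusion}
\label{sec:conclusion}

For closed conjunctive linear loops over the reals without a stem,
GNTAs of size at most $n$ do more than witness nontermination.
One of them is a slowest execution, up to a constant factor and an additive
constant, and the upper bounds by gauges that hold along any one execution hold
simultaneously along one of them.
Chains of length at most $n+1$ give the same guarantees in the presence of strict
inequalities.
So a search for infinite executions under such bounds loses nothing if it is
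confined to these certificates.
We have not implemented this search,
and we leave open the exact complexity of computing the least growth when $n$ is
part of the input.


\appendix

\section{List of Notation}

\begin{tabular}{l@{\quad}l}
$L$, $n$ & a linear loop program and its number of variables \\
$z$, $\hat x$ & the homogenizing coordinate, and the sequence $(x_t,1)$ \\
$S$ & the shift operator on sequences \\
$\gamma$ & a gauge $t^d\rho^t$ with $\rho\geq1$ and $d\in\mathbb{N}$ \\
$u\preceq x$ & $u$ inherits all bounds $f(x_t)=o(\gamma)$ \\
$I$, $J$, $R$ & sets of rows \\
$H_i(\lambda)$ & the linear form $A_i+\lambda B_i$ \\
$s_i^x$, $\gr(s_i^x)$ & the slack of $x$ in row $i$, and its growth rate \\
$\supp x$ & the rows whose slack is not eventually zero \\
$\F$ & the field $\R(\eps)$, ordered by the sign at small $\eps>0$ \\
$[X]_r$ & the sequence with base $r$ given by the principal part of $X$ \\
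$v_j$, $\lambda_j$, $e_j$ & the vectors, bases, and weights of a chain
\end{tabular}

\end{document}
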